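# Tied Degrees Can Cost a Square Root: A Lower Bound for Inference from Stars and Bistars

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph pencil method fits a stochastic block model using finitely many star and bistar counts. If the blocks have distinct degrees, it estimates the connection probabilities from an $N$-node graph with error of order $1/N$. We show that no estimator based on such counts keeps this rate on all models. When two blocks have the same degree, the model can be moved by any amount $o(N^{-1/2})$ while the joint law of the exact counts changes by $o(1)$ in total variation. For homomorphism counts, this holds whenever the connection probabilities are below one and the tied blocks have the same pattern of zeros. For injective counts, it holds if the model is also triangle-free. The exponent is sharp: for a known number of distinct blocks, finitely many stars and bistars attain error of order $N^{-1/2}$, with or without ties. Homomorphism counts of trees of diameter at most five restore the rate $1/N$.

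## 1 Introduction

Subgraph counts serve as the sample moments of a network, and stochastic block models (SBMs) are a natural family to fit with them. When the blocks have distinct expected degrees, finitely many star and bistar densities identify the model [1, 2]. The graph pencil method of Gunderson, Bravo-Hermsdorff and Orbanz [1] converts these densities into parameters through two eigenvalue problems. In their simulations, the error in the connection probabilities decays like $1/N$, as it would with known labels. They leave open the rate at the boundary of the method's domain.

Part of that boundary consists of models in which two blocks have equal degree, such as the balanced planted partition. Degree sorting [3] excludes these models. The tree-moment estimator of [4] excludes those in which all degrees agree, since their tree densities are those of an Erdős–Rényi graph. Equal degrees also appear as an obstruction in recent work on two-sample testing [5] and on a related estimation problem [6].

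Equal densities, however, do not imply a lower bound for an observed graph. Counts fluctuate on several scales [7, 8, 9], the fluctuations depend on the model, and an estimator may use every digit of every count. This paper bounds what any such estimator can do.

Our main result (theorem 3) is that **a tie limits every function of finitely many star and bistar counts to accuracy $N^{-1/2}$**. For homomorphism counts, the result covers every tie in every model with connection probabilities in $(0,1)$. For the injective counts used in [1], it covers triangle-free models with probabilities below one whose tied blocks have the same zeros. Four blocks suffice for an example. Section 4 shows that the exponent is sharp, and that slightly deeper trees avoid the loss.

The closest lower bound we know is that of Castillo and Orbanz [10]. They show that estimation from the whole graph is slow near models whose blocks merge. In our setting the blocks remain distinct and the whole graph gives error $1/N$, so the loss comes entirely from the choice of statistics.

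The proof has two steps. Section 3.2 couples two models so that their counts are close after a nonlinear change of variables. Sections 3.3 and 3.4 upgrade closeness to equality. Smoothing arguments of this kind are standard in local limit theory [11], and nonlinear integer changes of variables appear in the local limit theory of subgraph counts in $G(N,p)$ [12, 13].

## 2 Notation and Definitions

In $\mathrm{SBM}(\pi,B)$, the labels $z_1,\dots,z_N\in[K]$ are drawn independently from $\pi$. Each pair $ij$ is then joined independently with probability $B_{z_iz_j}$. The number $K$ is fixed and known. Let $\Theta_K$ be the set of models in which $\pi$ is positive and the rows of $B$ are distinct. Estimation error is the largest entrywise error, minimized over relabelings of the blocks.

The normalized block degrees are $d=B\pi$. A model is *triangle-free* if $B_{kl}B_{lm}B_{mk}=0$ for all $k,l,m$. We write $A$ for the adjacency matrix, $D_i$ for the degrees, $\Lambda_{ij}$ for the number of common neighbors, and $n=(n_k)$ for the block sizes.

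The $(a,b)$-*bistar* is an edge with $a$ leaves attached to one end and $b$ to the other. Stars are the case $b=0$. The homomorphism count is
$$\mathrm{hom}_{a,b}=\sum_{i,j}A_{ij}D_i^aD_j^b,$$
and $\mathrm{inj}_{a,b}$ counts the injective homomorphisms. Let $\mathrm{Hom}_r$ and $\mathrm{Inj}_r$ list these counts for $0\le a,b\le r$. Either list determines $\sum_iD_i^a$ for $a\le r+1$.

**Remark 1 (Distinct degrees give $1/N$).** Condition on the labels. Each normalized count, injective or not, has mean within $O(1/N)$ of the corresponding density of $\mathrm{SBM}(n/N,B)$. One edge changes it by $O(N^{-2})$, so its standard deviation is $O(1/N)$. The pencil map is smooth near a degree-separated model, and therefore returns $B+O_P(1/N)$.

Call the labels *$L$-balanced* if $|n_k-N\pi_k|\le L\sqrt N$ for all $k$. Put $E_{ij}=A_{ij}-B_{z_iz_j}$, including when $i=j$. The following estimates are proved in appendix A.

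**Lemma 2.** *Fix $L$-balanced labels and a bounded $\mu\in\mathbb R^K$, and set $\xi_i=\mu_{z_i}+N^{-1/2}\sum_{j\ne i}E_{ij}$. For fixed $a,b\ge0$, let $Y$ be either*
$$N^{-1/2}\sum_{z_i=k}\xi_i^a\qquad\text{or}\qquad N^{-1}\sum_{z_i=k,\ z_j=l}E_{ij}\,\xi_i^a\xi_j^b .$$

*(a) $\mathbb EY=O(\sqrt N)$ and $\operatorname{Var}Y=O(1)$.*

*(b) For any set $S$ of at most $\delta N$ nodes, $Y$ is within $O(\sqrt\delta)$ in $L^2$ of a function of the edges that avoid $S$.*

*(c) Let $Y'$ be the same statistic for parameters $(\mu',B')$ within $O(\varepsilon)$ of $(\mu,B)$. Couple the graphs by thresholding the same uniform variable at each pair. Then $\|Y-Y'\|_2=O(\varepsilon\sqrt N+\sqrt\varepsilon)$.*

## 3 From a Tie to Indistinguishable Counts

### 3.1 Blending Two Blocks

Suppose $d_1=d_2$, and put $\rho_k=\pi_k/(\pi_1+\pi_2)$ for $k=1,2$. Let $\Pi$ replace the first two coordinates of a column vector by their $\rho$-weighted mean. Define
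$$\Delta=I-\Pi,\qquad R=I-\varepsilon\Delta,\qquad B_\varepsilon=RBR^\top .$$
Since $R^\top\pi=\pi$ and $Rd=d$, the model $(\pi,B_\varepsilon)$ has the same block degrees.

Blending moves $B$ at positive speed. The derivative at $\varepsilon=0$ is $-(\Delta B+B\Delta^\top)$. If it vanished, then $\Delta^2=\Delta$ would give $\Delta B\Delta^\top=0$, and hence $\Delta B=0$. Rows 1 and 2 would then be equal. So for small $\varepsilon$, the distance between $B$ and $B_\varepsilon$ has order $\varepsilon$, even after relabeling.

**Theorem 3.** *Let $(\pi,B)\in\Theta_K$ have all connection probabilities below one. Suppose that $d_1=d_2$, and that rows 1 and 2 of $B$ have their zeros, if any, in the same positions. Fix $r\ge1$, and let $0\le\varepsilon=o(N^{-1/2})$.*

*(a) The laws of $\mathrm{Hom}_r$ under $(\pi,B)$ and $(\pi,B_\varepsilon)$ have total variation distance tending to zero.*

*(b) If the model is triangle-free, the same holds for $\mathrm{Inj}_r$.*

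*(c) In each case there are $c_0,c>0$ such that, for all large $N$, every estimator of the connection probabilities from those counts has error at least $c/\sqrt N$ with probability at least $1/3$, under $B$ or under $B_{c_0/\sqrt N}$.*

For example, take equal block probabilities, $0<\lambda<1/2$, and
$$C=\begin{pmatrix}\frac12+\lambda&\frac12-\lambda\\[2pt] \frac12-\lambda&\frac12+\lambda\end{pmatrix}.$$
Part (a) applies to the planted bisection $B=C$. Part (b) applies to the bipartite model $B=\left(\begin{smallmatrix}0&C\\ C&0\end{smallmatrix}\right)$, where blending replaces $\lambda$ by $(1-\varepsilon)\lambda$.

Parts (b) and (c) follow from (a). Blending preserves the zeros of $B$, and in a triangle-free graph $\mathrm{inj}_{a,b}=a!\,b!\sum_{i,j}A_{ij}\binom{D_i-1}{a}\binom{D_j-1}{b}$ is a function of $\mathrm{Hom}_r$. This gives (b). A diagonal argument provides $c_0>0$ for which the total variation distance at $\varepsilon=c_0/\sqrt N$ is eventually at most $1/3$. The two error probabilities of any test then sum to at least $2/3$, which gives (c).

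The idea behind (a) is that the counts are, to leading order, a quadratic form $FBF^\top$ in the degree moments $F$ of the individual blocks. Since
$$FB_\varepsilon F^\top=(FR)B(FR)^\top,$$
blending the model looks like moving a little of each moment between blocks 1 and 2. The stars do not register this transfer, and it is smaller than the fluctuations of $F$.

### 3.2 Coupling the Counts

The labels have the same law under both models. It therefore suffices to prove (a) conditionally on an arbitrary sequence of $L$-balanced labelings, with $L$ fixed. A block whose row of $B$ is zero contributes only isolated nodes, and we ignore it.

Merge blocks 1 and 2 into one *class*, and let every other block be its own class. Two classes, possibly equal, are *adjacent* if their connection probabilities are positive. The hypothesis on zeros makes this well defined. For each class $P$, fix an adjacent class $P^*$.

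Put $y_i=D_i-\lfloor Nd_{z_i}\rfloor$. Let $\phi(i)$ be the integer vector with coordinates
$$\phi_{P,a}(i)=1[i\in P]\binom{y_i}{a},\qquad 0\le a\le r,$$
where binomial coefficients are read as polynomials in $y_i$. Define
$$U_{k,a}=\sum_{z_i=k}\binom{y_i}{a},\qquad T=\sum_{i,j}A_{ij}\phi(i)\phi(j)^\top,\qquad Z=\sum_{i,j}E_{ij}\phi(i)\phi(j)^\top .$$
Let $F$ have entries $F_{(P,a),k}=1[k\in P]\,U_{k,a}$. Then
$$T=FBF^\top+Z. \tag{1}$$
The list $\mathrm{Hom}_r$ is a linear function of $T$.

Let $[T]$ list the entries $T_{(P,a),(Q,b)}$ for which $P,Q$ are adjacent, $a\ge1$, and $(Q,b)\ne(P^*,0)$. Symmetric entries are listed once, and diagonal entries, which are even, are halved. We use the same brackets for any symmetric matrix. Form an integer vector $X$ with three *layers*:

- $X^1$ contains $U_{1,1}$ and the number of edges for each pair of adjacent classes.
- $X^2$ contains all $U_{k,a}$ with $2\le a\le r+1$.
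- $X^3=[T]-\lfloor[FBF^\top]\rfloor$, which equals $[Z]+O(1)$.

The vector $X$ determines $\mathrm{Hom}_r$. Indeed, $X^1$ gives every $U_{k,1}$ and the entries of $T$ with $a=b=0$. Then $X^2$ gives $F$, and $X^3$ gives $[T]$. Entries for nonadjacent classes vanish. The remaining entries follow from
$$\sum_QT_{(P,a),(Q,0)}=\sum_{i\in P}D_i\binom{y_i}{a}, \tag{2}$$
whose right side depends only on the class totals of $U_{k,a}$ and $U_{k,a+1}$.

Assign a *scale* $\sigma$ to each coordinate:
$$N\ \text{ for edge counts},\qquad N^{(a+1)/2}\ \text{ for }U_{k,a},\qquad N^{1+(a+b)/2}\ \text{ for the entry }((P,a),(Q,b)).$$
Write $|u|_\sigma=\max_t|u_t|/\sigma_t$. After scaling, the entries of $U$ and $Z$ are bounded linear combinations of the statistics in lemma 2, with $\xi_i=y_i/\sqrt N$ and
$$\mu_k=N^{-1/2}\big((B(n-N\pi))_k-B_{kk}+Nd_k-\lfloor Nd_k\rfloor\big).$$

Use primes for the blended model. It has the same $d$, so $\mu'=\mu+O(\varepsilon)$. Under the coupling of lemma 2(c), every entry of $U'-U$ and $Z'-Z$ is $o_P$ of its scale.

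We now transfer moments between the tied blocks. For $1\le a\le r+1$, set
$$v_a=\big\lfloor\varepsilon\,\mathbb E(\rho_2U'_{1,a}-\rho_1U'_{2,a})\big\rfloor .$$
By lemma 2(a), $v_a=o(N^{(a+1)/2})$. Replace $U'_{1,a}$ by $U'_{1,a}-v_a$ and $U'_{2,a}$ by $U'_{2,a}+v_a$, and let $\widetilde F$ be the resulting version of $F'$.

Right multiplication by $R$ subtracts $\varepsilon(\rho_2U'_{1,a}-\rho_1U'_{2,a})(1,-1,0,\dots,0)$ from the row of $F'$ indexed by the merged class and $a$. It fixes the other rows. Hence the rows of $F'R-\widetilde F$ with index $a$ are $o_P(N^{a/2})$. For $a\ge1$ this follows from the variance bound in lemma 2(a), and for $a=0$ from balance. The corresponding rows of $\widetilde F$ are $O_P(N^{1+a/2})$. Therefore
$$T'=(F'R)B(F'R)^\top+Z'=\widetilde FB\widetilde F^\top+Z'+o_P(\sigma). \tag{3}$$

Define $X'$ like $X$, using the shifted sums, $T'$, $\widetilde F$, and the *original* matrix $B$. The shift preserves the class totals in (2). So the same function that sends $X$ to the counts of the first graph sends $X'$ to the counts of the second. Moreover,
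$$|X-X'|_\sigma\longrightarrow0\quad\text{in probability}. \tag{4}$$
For the edge counts, this uses (1), (3), and the fact that $\widetilde F$ and $F$ have the same rows at $a=0$.

It remains to show that $d_{TV}(X,X')\to0$.

### 3.3 Smoothing in Stages

Call $X$ *smooth* if $d_{TV}(X+u,X)\to0$ for every deterministic sequence of integer vectors with $|u|_\sigma\to0$.

**Lemma 4.** *If $X$ and $X'$ are smooth and satisfy (4), then $d_{TV}(X,X')\to0$. Moreover, $X$ is smooth provided that, for each layer $j$ and each $\eta>0$, there are $\sigma$-fields $\mathcal G=\mathcal G_N$ with the following properties.*

*(i) The earlier layers are $\mathcal G$-measurable.*

*(ii) For large $N$, with probability at least $1-\eta$, the later layers are within $\eta$ in $|\cdot|_\sigma$ of a $\mathcal G$-measurable vector.*

*(iii) If $|u|_\sigma\to0$, the expected total variation distance between the conditional laws of $X^j+u$ and $X^j$ given $\mathcal G$ tends to zero.*

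*Proof.* Let $\zeta$ be an independent uniform integer vector in the box $|\zeta|_\sigma\le\beta$. Smoothness and a diagonal argument give $\lim_{\beta\to0}\limsup_Nd_{TV}(X+\zeta,X)=0$, and likewise for $X'$. Also
$$d_{TV}(X+\zeta,X'+\zeta)\le\mathbb P(|X-X'|_\sigma>\eta)+O(\eta/\beta).$$
This proves the first assertion.

For the second, use downward induction on $j$. Suppose $X$ is smooth for shifts in the later layers, and take $\zeta$ supported on those layers. Obtain $X^*$ by replacing them with their rounded approximations from (ii). Choosing $\beta$ and then $\eta$ small makes $\limsup d_{TV}(X,X^*+\zeta)$ arbitrarily small, as above. For a shift $u$ in layer $j$, conditions (i) and (iii) give $d_{TV}(X^*+u,X^*)\to0$. The triangle inequality completes the step. ∎

We verify (iii) with characteristic functions. Write $e(x)=e^{2\pi\mathrm ix}$, and let $\|x\|$ be the distance from $x$ to the nearest integer.

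**Lemma 5.** *Let layer $j$ have $m$ coordinates, and put $\chi(\alpha)=\mathbb E[e(\alpha\cdot X^j)\mid\mathcal G]$. Suppose that for every $\tau>0$ there are $c>0$ and events $\Omega\in\mathcal G$ of probability at least $1-\tau$ such that, for large $N$,*
$$\mathbb E\big[|\chi(\alpha)|^21_\Omega\big]\le\exp\big(-c\max_t(\sigma_t\alpha_t)^2\big)+e^{-cN}\qquad\text{for all }\alpha\in[-\tfrac12,\tfrac12]^m.$$
*Then (iii) holds.*

*Proof.* By lemma 2(a), both $X^j$ and $X^j+u$ lie with probability at least $1-\tau$ in a deterministic box with $O(\prod_t\sigma_t)$ points. Let $p$ be the conditional mass function. Cauchy–Schwarz and Parseval give
$$\Big(\mathbb E\,1_\Omega\sum_{x\in\text{box}}|p(x-u)-p(x)|\Big)^2\le O\Big(\prod_t\sigma_t\Big)\int\mathbb E\big[|\chi(\alpha)|^21_\Omega\big]\,|e(\alpha\cdot u)-1|^2\,d\alpha .$$
After rescaling $\alpha_t$ by $\sigma_t$, the right side is $O(|u|_\sigma^2)+o(1)$. Now let $\tau\to0$. ∎

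The required decay comes from the next fact, which belongs to the theory of recurrent polynomials (compare [14, §4]). Appendix B gives a direct proof.

**Lemma 6.** *Let $\Psi(y)=\sum_a\alpha_a\prod_t\binom{y_t}{a_t}$ be a real polynomial in $m$ variables of total degree at most $q$, and let*
$$\kappa=\min\big(1,\ \max_aH^{a_1+\dots+a_m}\|\alpha_a\|\big).$$
*There is $c=c(m,q)>0$ such that, for every integer $H\ge1/c$, at least a fraction $c$ of the points of $\{0,\dots,H\}^m$ satisfy $\|\Psi(y)\|\ge c\kappa$.*

### 3.4 Swapping and Switching

We check the conditions of lemma 4 for $X$. The same argument applies to $X'$, by (3) and because $B_\varepsilon\to B$.

In each layer, $\mathcal G$ reveals all edges avoiding a set $S$ of $O(\delta N)$ nodes. Condition (ii) then follows from lemma 2(b) when $\delta$ is small. Fix such a $\delta$. Below, $c>0$ may depend on $\delta$ and $\tau$ and may change from line to line. Put $H=\lfloor\sqrt N\rfloor$.

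**First layer: resampling.** Let $S$ contain $\lfloor\delta N\rfloor$ nodes of each block. Let $\mathcal G$ reveal every entry of $A$ except those with both ends in $S$.

Conditionally, $X^1$ is a constant plus a fixed linear image of the edge counts between blocks within $S$. These are independent binomials with variances of order $N^2$. The linear map is onto the integer lattice, because moving one end of an edge from block 2 to block 1 changes only $U_{1,1}$, and changes it by one. A shift of size $o(N)$ therefore lifts to shifts of size $o(N)$ in the binomials. This proves (iii).

**A reserve of edges.** The other two layers share a construction. Given $S$, choose for each block $k$ a block $l$ with $B_{kl}>0$, and let $W_k$ be the nodes of block $l$ outside $S$. The *reserve* consists of the entries $A_{ij}$ with $i\in S$ and $j\in W_{z_i}$. Let $\mathcal H\subset\mathcal G$ be generated by the revealed data that do not involve the reserve.

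Call $i\in S$ *typical* if $|\mathbb E[y_i\mid\mathcal H]|\le M\sqrt N$. We have $\mathbb Ey_i^2=O(N)$. By Markov's inequality, a large constant $M$ makes the fraction of atypical nodes as small as we wish, with probability as close to one as we wish.

**Second layer: swapping.** Choose $\lfloor\delta N\rfloor$ disjoint pairs $\{i,i'\}$ in each block, and let $S$ be their union. Let $\mathcal G$ reveal everything outside the reserve, together with the sums $A_{ij}+A_{i'j}$ for $j\in W_{z_i}$. This fixes the edge counts between blocks, so (i) holds. It also fixes all degrees outside $S$.

Put $\psi_k(y)=\sum_{a\ge2}\alpha_{k,a}\binom ya$. The pairs are conditionally independent, so
$$|\chi(\alpha)|^2=\prod_k\ \prod_{\{i,i'\}\text{ in block }k}\big|\mathbb E\big[e(\psi_k(y_i)+\psi_k(y_{i'}))\mid\mathcal G\big]\big|^2 .$$
Given $\mathcal H$, the factors are independent. Resample one pair conditionally on $\mathcal G$, and let $h$ be the change in $y_i$. The mean of that factor given $\mathcal H$ is the mean of $\cos2\pi\Psi(y_i,y_{i'},h)$, where
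$$\Psi(s,t,h)=\psi_k(s+h)+\psi_k(t-h)-\psi_k(s)-\psi_k(t).$$
By Vandermonde's identity, the coefficient of $\binom{s}{a-1}\binom h1$ in $\Psi$ is $\alpha_{k,a}$ for each $a\ge2$.

Given $\mathcal H$, the vector $(y_i,y_{i'},h)$ is a constant plus a sum of $|W_k|\asymp N$ independent, identically distributed vectors. Their values are
$$(0,0,0),\ (1,1,0),\ (1,0,0),\ (0,1,0),\ (1,0,-1),\ (0,1,1),$$
each with probability bounded below, and $h$ has mean zero. These values include zero and generate $\mathbb Z^3$. If $i$ and $i'$ are typical, the local central limit theorem gives probability at least $cN^{-3/2}$ to every point of $\{0,\dots,H\}^3$.

Set $\kappa=\min(1,\max_{k,a}H^a\|\alpha_{k,a}\|)$. By lemma 6, each typical pair in a maximizing block contributes a factor with conditional mean at most $1-c\kappa^2$. Let $\Omega\in\mathcal H$ be the event that at least half the pairs in every block are typical. Then
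$$\mathbb E\big[|\chi(\alpha)|^21_\Omega\big]\le e^{-cN\kappa^2}.$$
The scales in this layer have order $\sqrt NH^a$, so lemma 5 applies.

**Third layer: switching.** For each ordered pair $(P,Q)$ of adjacent classes, choose $\lfloor\delta N\rfloor$ pairs $(i,i')$ in $P$, and $\lfloor\delta N\rfloor$ pairs $(j,j')$ with $j\in Q$ and $j'\in P^*$. All chosen nodes are distinct, and $S$ is their union.

A *cell* of type $(P,Q)$ is the $2\times2$ submatrix of $A$ on one chosen pair of each kind. It is *switchable* if it is a permutation matrix. Let $\mathcal G$ reveal all of $A$ except which permutation matrix occupies each switchable cell. Switching preserves every degree. It also preserves the edge counts between classes, since $i$ and $i'$ share a class. Thus (i) holds.

Extend $\alpha$ to a symmetric matrix, with zeros at the entries omitted from $[T]$. Then $\alpha\cdot[T]=\frac12\operatorname{tr}(\alpha T)$. Switching one cell changes this quantity, up to sign, by
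$$\Psi(y_i,y_{i'},y_j,y_{j'})=(\phi(i)-\phi(i'))^\top\alpha\,(\phi(j)-\phi(j')).$$
Set $y_{i'}=y_{j'}=0$ and recall that $\alpha_{(P,a),(P^*,0)}=0$. This shows that the coefficient of $\binom{y_i}a\binom{y_j}b$ in $\Psi$ is $\alpha_{(P,a),(Q,b)}$ for $a\ge1$ and $b\ge0$. Hence every coordinate of $\alpha$ is a coefficient for some type of cell.

Given $\mathcal G$, the switchable cells are independent, and both states have probability bounded below. Therefore
$$|\chi(\alpha)|^2\le\exp\Big(-c\sum_{\text{switchable cells}}\|\Psi\|^2\Big).$$

Call a cell *good* if it is switchable and its four nodes are typical. Cells are switchable independently, with probability bounded below. So there is an event $\Omega\in\mathcal H$ of probability at least $1-\tau$ on which every type has at least $cN^2$ good cells. Given $\mathcal H$, the variables $y_i$ for $i\in S$ are independent shifted binomials. A typical one takes each value in $\{0,\dots,H\}$ with probability at least $c/\sqrt N$.

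Set $\kappa=\min(1,\max H^{a+b}\|\alpha_{(P,a),(Q,b)}\|)$, and count the good cells of a maximizing type that satisfy $\|\Psi\|\ge c\kappa$. On $\Omega$, lemma 6 shows that this count has conditional mean at least $cN^2$. Changing one $y_i$ changes it by at most $N$. By the bounded differences inequality, it is at least half its mean except with probability $e^{-cN}$. Hence
$$\mathbb E\big[|\chi(\alpha)|^21_\Omega\big]\le e^{-cN^2\kappa^2}+e^{-cN}.$$
The scales in this layer have order $NH^{a+b}$, so lemma 5 applies again.

Both $X$ and $X'$ are therefore smooth. Lemma 4 and (4) complete the proof of theorem 3. ∎

## 4 From Observed Counts to a Matching Rate

Blending leaves every star and bistar *density* unchanged, for all $\varepsilon\in[0,1]$. One might therefore expect theorem 3 to hold for much larger $\varepsilon$. It does not, because the random block sizes break the tie.

**Theorem 7.** *For each $K$ there is $r=r(K)$ such that each of $\mathrm{Hom}_r$ and $\mathrm{Inj}_r$ admits an estimator of $(\pi,B)$ with error $O_P(N^{-1/2})$ along every sequence of models converging to a point of $\Theta_K$.*

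The estimator keeps the two stages of [1]. Its first stage uses the classical method of moments for Gaussian mixtures [15, 16].

### 4.1 Magnifying the Mixture

Put
$$x_i=D_i/\sqrt N,\qquad m_k=(Bn)_k/\sqrt N,\qquad s_k=\sum_l\pi_lB_{kl}(1-B_{kl}).$$
Writing $B_k$ for row $k$, we have
$$m_k-m_l=\sqrt N(d_k-d_l)+(B_k-B_l)\cdot(n-N\pi)/\sqrt N.$$
If the limiting rows differ by a constant vector, the first term diverges. Otherwise the second term has a nondegenerate normal limit. So for large $L$, with probability arbitrarily close to one, the labels are $L$-balanced and the $m_k$ are at least $1/L$ apart. Condition on such labels.

Let $\gamma_k(f)$ be the mean of $f$ under $\mathcal N(m_k,s_k)$, where zero variance is allowed. For a polynomial $f$, put $|f|=\max_{k,t}|f^{(t)}(m_k)|$. The cumulants of $x_i-m_{z_i}$ are within $O(N^{-1/2})$ of those of $\mathcal N(0,s_{z_i})$. With lemma 2(a), this gives
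$$\frac1N\sum_{z_i=k}f(x_i)=\pi_k\gamma_k(f)+O_P(N^{-1/2})\,|f|, \tag{5}$$
uniformly over polynomials of bounded degree. The next lemma is proved in appendix C.

**Lemma 8.** *Consider $K$ Gaussians with variances in $[0,1]$ and means at least $1/L$ apart. There are degrees $r_q=r_q(K)$ and $r_*=r_*(K)$ with the following properties, where $M$ depends only on $K,L,q$.*

*(a) For each $k$ and each $t<q$, some $f$ of degree at most $r_q$ has $|f|\le M$ and $\gamma_l(f^{(t')})=1[(l,t')=(k,t)]$ for all $l$ and all $t'<q$.*

*(b) Mix the Gaussians with weights at least $1/L$. Suppose another mixture of $K$ Gaussians, with variances in $[0,1]$, gives every $f$ of degree at most $r_*$ the same mean up to $\eta|f|$, where $\eta\le1/M$. After relabeling, the weights, means and variances then differ by at most $M\eta$.*

The norm $|f|_{\rm emp}^2=N^{-1}\sum_i\sum_tf^{(t)}(x_i)^2$ can be computed from star counts. By (5), it is comparable to $|f|^2$ with probability tending to one. Fit a mixture with means in $[0,\sqrt N]$ and variances in $[0,1]$ by minimizing
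$$\sup\Big\{\Big|\frac1N\sum_if(x_i)-\sum_k\hat\pi_k\hat\gamma_k(f)\Big|:\ \deg f\le r_*,\ |f|_{\rm emp}\le1\Big\}.$$
The true mixture achieves $O_P(N^{-1/2})$. By lemma 8(b), the fitted weights, means and variances have error $O_P(N^{-1/2})$.

### 4.2 Pairing the Polynomials

Apply lemma 8(a) to the fitted Gaussians, choosing solutions of least norm. We obtain $g_l$ of degree at most $r_1$, and $f_k$ of degree at most $r_{r_1+1}$, such that
$$\hat\gamma_k(g_l)=1[k=l],\qquad \hat\gamma_l(f_k^{(t)})=1[k=l,\ t=0]\quad(0\le t\le r_1). \tag{6}$$
Their norms are $O_P(1)$, and (6) holds for the true Gaussians up to $O_P(N^{-1/2})$.

For an edge $ij$, the generating function for disjoint sets of leaves at its two ends is
$$(1+u)^{D_i-1-\Lambda_{ij}}(1+v)^{D_j-1-\Lambda_{ij}}(1+u+v)^{\Lambda_{ij}}.$$
Writing $1+u+v=(1+u)(1+v)-uv$ gives
$$\frac{\mathrm{inj}_{a,b}}{a!\,b!}=\sum_{i,j}A_{ij}\sum_t(-1)^t\binom{\Lambda_{ij}}t\binom{D_i-1-t}{a-t}\binom{D_j-1-t}{b-t}.$$
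Let $\nabla f(x)=\sqrt N\,(f(x)-f(x-N^{-1/2}))$. By linearity, $\mathrm{Inj}_r$ determines
$$\mathcal T(f,g)=\frac1{N^2}\sum_{t\le\deg g}\frac{(-1)^t}{N^t}\sum_{i,j}A_{ij}\binom{\Lambda_{ij}}t\,\nabla^tf(x_i)\,\nabla^tg(x_j) \tag{7}$$
for $f,g$ of degree at most $r$. For $\mathrm{Hom}_r$, define $\mathcal T$ by keeping only $t=0$.

Let $\bar\Lambda=B\operatorname{diag}(\pi)B$. The matrix with entries $A_{ij}N^{-t}\binom{\Lambda_{ij}}t$ is within $O_P(\sqrt N)$ in operator norm of the block matrix with entries $B_{kl}\bar\Lambda_{kl}^t/t!$. Indeed, replacing $N^{-t}\binom{\Lambda_{ij}}t$ by $\bar\Lambda_{z_iz_j}^t/t!$ costs $O_P(\sqrt N)$ in Frobenius norm. What remains is a bounded diagonal plus a symmetric matrix with independent, centered, bounded entries, whose operator norm is $O_P(\sqrt N)$.

Combining this with (5) gives
$$\mathcal T(f,g)=\sum_{t,k,l}\frac{(-\bar\Lambda_{kl})^t}{t!}\,\pi_k\pi_lB_{kl}\,\gamma_k(f^{(t)})\gamma_l(g^{(t)})+O_P(N^{-1/2})|f||g|,$$
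again with only $t=0$ for homomorphism counts. By (6), the estimate $\hat B_{kl}=\mathcal T(f_k,g_l)/(\hat\pi_k\hat\pi_l)$ has error $O_P(N^{-1/2})$. This proves theorem 7. ∎

### 4.3 Taller Trees

Degrees of neighbors distinguish nodes that degrees alone do not, an idea familiar from random graph isomorphism [17]. Finitely many moments suffice to exploit it.

**Theorem 9.** *For each $K$ there is a finite set of trees of diameter at most five with the following property. Along every sequence of models converging to a point of $\Theta_K$, a function of their homomorphism counts returns the exact block sizes and the exact number of edges for each pair of blocks, up to relabeling, with probability tending to one. In particular, these counts estimate $B$ with error $O_P(1/N)$.*

*Proof.* Run the estimator above on $\mathrm{Hom}_r$, and define $p_i\in\mathbb R^K$ by
$$p_{il}=\frac1{N\hat\pi_l}\sum_jA_{ij}\,g_l(x_j).$$
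Split $A_{ij}=B_{z_iz_j}+E_{ij}$. By (5) and (6), the first part contributes $\hat B_{z_il}+O_P(N^{-1/2})$, uniformly in $i$. The second is a combination of the sums
$$\frac1N\sum_{z_j=k}E_{ij}(x_j-m_k)^a,$$
with $O_P(1)$ coefficients that do not depend on $i$. Each sum has $L^q$ norm $O(N^{-1/2})$ for fixed $q$. To see this, delete the edge $ij$ from each $x_j$, at cost $O(N^{-1/2})$. The terms with $j\ne i$ are then independent and centered given the graph without $i$. Consequently,
$$\frac1N\sum_i|p_i-\hat B_{z_i}|^q=O_P(N^{-q/2}).$$

Set
$$\Phi(t)=630\int_0^tu^4(1-u)^4\,du,\qquad h_k(p)=\Phi\Big(\prod_{l\ne k}\frac{|p-\hat B_l|^2}{|\hat B_k-\hat B_l|^2}\Big).$$
The polynomial $h_k-1[k=l]$ vanishes to order at least five at $\hat B_l$, and its coefficients are $O_P(1)$. Hence
$$\sum_i\big|h_k(p_i)-1[z_i=k]\big|=O_P(N^{-3/2}).$$
With probability tending to one, rounding $\sum_ih_k(p_i)$ and $\sum_{i,j}A_{ij}h_k(p_i)h_l(p_j)$ therefore gives the block sizes and the edge counts, the latter doubled when $k=l$.

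A monomial in $p_i$ is a linear combination of homomorphism counts of trees of depth at most two rooted at $i$. So the two sums involve only trees of bounded size and diameter at most five. ∎

## 5 Discussion

For models in $\Theta_K$ with all connection probabilities in $(0,1)$, the results give a dichotomy. The best local rate for estimating $B$ from finitely many star and bistar homomorphism counts is $1/N$ if the block degrees are distinct, and $N^{-1/2}$ otherwise. At a tie, with $\varepsilon=N^{-3/4}$, no test based on those counts is asymptotically better than guessing between $B$ and $B_\varepsilon$. The trees of theorem 9 distinguish the two with probability tending to one. The bipartite example shows the same separation for the injective counts of the graph pencil method.

Three questions remain open. First, theorem 3 does not cover injective counts in models with triangles, where the terms $t\ge1$ in (7) carry additional information. Nor does it cover the two-hop subgraphs of [1]. Second, $r$ is fixed throughout, and we do not know how quickly it must grow with $N$ to improve the rate. Third, our proof of theorem 7 takes $r(K)$ exponential in $K$. It establishes the sharpness of the exponent, but a practical estimator would need smaller subgraphs.

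## References

1. L. M. Gunderson, G. Bravo-Hermsdorff, P. Orbanz. The graph pencil method: mapping subgraph densities to stochastic block models. *NeurIPS*, 2023. arXiv:2402.00188.
2. A. Celisse, J.-J. Daudin, L. Pierre. Consistency of maximum-likelihood and variational estimators in the stochastic block model. *Electron. J. Stat.*, 2012.
3. A. Channarond, J.-J. Daudin, S. Robin. Classification and estimation in the stochastic block model based on the empirical degrees. *Electron. J. Stat.*, 2012.
4. P. J. Bickel, A. Chen, E. Levina. The method of moments and degree distributions for network models. *Ann. Statist.*, 2011.
5. S. Dan. Two-sample testing for random graphs without vertex correspondence. arXiv:2610.07503.
6. J. Liu, D. Qiao, Y. Zhang, X. Chen. Pair-dependent judge errors change the minimax rate of semantic entropy. arXiv:2610.39196.
7. S. Janson. Orthogonal decompositions and functional limit theorems for random graph statistics. *Mem. Amer. Math. Soc.*, 1994.
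8. G. Kaur, A. Röllin. Higher-order fluctuations in dense random graph models. arXiv:2006.15805.
9. B. B. Bhattacharya, A. Chatterjee, S. Janson. Fluctuations of subgraph counts in graphon based random graphs. arXiv:2104.07259.
10. I. Castillo, P. Orbanz. Uniform estimation in stochastic block models is slow. *Electron. J. Stat.*, 2022.
11. A. Röllin, N. Ross. Local limit theorems via Landau–Kolmogorov inequalities. *Bernoulli*, 2015.
12. A. Sah, M. Sawhney. Local limit theorems for subgraph counts. arXiv:2006.11369.
13. A. Sah, M. Sawhney, D. G. Zhu. Local limit theorem for joint subgraph counts. arXiv:2412.09535.
14. B. Green, T. Tao. The quantitative behaviour of polynomial orbits on nilmanifolds. *Ann. of Math.*, 2012.
15. K. Pearson. Contributions to the mathematical theory of evolution. *Phil. Trans. R. Soc. A*, 1894.
16. A. Moitra, G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. *FOCS*, 2010.
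17. L. Babai, P. Erdős, S. M. Selkow. Random graph isomorphism. *SIAM J. Comput.*, 1980.

## A Expanding in Edges

*Proof of lemma 2.* We use the orthogonal edge expansion, as in [7]. Call a polynomial in $(\mu,B)$ *tame* if its degree and coefficients are bounded independently of $N$. For a set $\Gamma$ of pairs of distinct nodes, spanning $v(\Gamma)$ nodes, put $E_\Gamma=\prod_{ij\in\Gamma}E_{ij}$. We claim that
$$Y=\sqrt N\,c_\varnothing+\sum_{\Gamma\ne\varnothing}N^{-v(\Gamma)/2}c_\Gamma E_\Gamma, \tag{8}$$
where the sets $\Gamma$ have bounded size and the coefficients are tame.

Every power of $E_{ij}$ is an affine function of $E_{ij}$ with tame coefficients, and the first power has no constant term. In the expansion of $(N^{-1/2}\sum_{j\ne i}E_{ij})^a$, a term contributes to $E_{i,J}=\prod_{j\in J}E_{ij}$ only if each of its indices outside $J$ is repeated. There are $O(N^{(a-|J|)/2})$ such terms. So the coefficient of $E_{i,J}$ in $\xi_i^a$ is $N^{-|J|/2}$ times a tame polynomial. Summing over $i$ proves (8) for the first statistic, and for the diagonal terms of the second.

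For $i\ne j$, separate the summand $N^{-1/2}E_{ij}$ from both $\xi_i$ and $\xi_j$. What remains of them depends on disjoint sets of edges. The second statistic thus becomes a sum, over $(i,j,J,J')$, of terms
$$N^{-1-(|J|+|J'|)/2}\,\big(cE_{ij}+c'N^{-1/2}\big)E_{i,J}E_{j,J'},$$
with $c,c'$ tame.

A term containing $E_{ij}$ spans at most $|J|+|J'|+2$ nodes, and its edge set arises from $O(1)$ tuples. For the other terms, suppose $t\in\{0,1,2\}$ of the sets $J,J'$ are empty. The edge set $\Gamma$ spans at most $|J|+|J'|+2-t$ nodes and arises from $O(N^t)$ tuples. Its total coefficient is therefore $N^{(t-1)/2-v(\Gamma)/2}$ times a tame polynomial. Since $t=2$ means $\Gamma=\varnothing$, this proves (8).

The $E_\Gamma$ are orthogonal. There are $O(N^v)$ sets spanning $v$ nodes, and $O(\delta N^v)$ of them meet $S$. This gives (a) and (b). For (c), we have $c_\Gamma-c'_\Gamma=O(\varepsilon)$ and $\|E_\Gamma-E'_\Gamma\|_2^2=O(\varepsilon)$. The differences $c_\Gamma E_\Gamma-c'_\Gamma E'_\Gamma$ remain orthogonal, so summing their squared norms gives the bound. ∎

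## B Polynomials Modulo One

*Proof of lemma 6.* Assume $\kappa>0$ and $q\ge1$. Suppose that fewer than a fraction $c$ of the points satisfy $\|\Psi\|\ge c\kappa$, and call those points *large*.

Fix $y$ in the box. There are at least a constant times $H^m$ integer steps $h$ for which $y+h,\dots,y+(q+1)h$ remain in the box. Each map $h\mapsto y+th$ is injective. For small $c$, some such progression therefore avoids all large points. The $(q+1)$-st difference of $\Psi$ along it vanishes, so $\|\Psi(y)\|\le2^{q+1}c\kappa$.

Let $\widetilde\Psi(y)\in(-\frac12,\frac12]$ be congruent to $\Psi(y)$ modulo one. Its $(q+1)$-st differences in the coordinate directions are integers of modulus at most $4^{q+1}c<1$, so they vanish. Thus $\widetilde\Psi$ agrees on the box with a real polynomial of degree at most $q$ in each variable.

Interpolate this polynomial on a grid of spacing $\lfloor H/q\rfloor$. Its coefficient of $\prod_t\binom{y_t}{a_t}$ is $O(c\kappa H^{-\sum a_t})$. That coefficient is an iterated difference at the origin, so it is congruent to $\alpha_a$ modulo one. For small $c$ we obtain $H^{\sum a_t}\|\alpha_a\|<\kappa$ for every $a$, a contradiction. ∎

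## C Interpolating Between Gaussians

*Proof of lemma 8.* We need two facts.

*Independence.* Given distinct Gaussians, the $\nu$ functionals $f\mapsto\gamma_k(f^{(t)})$ with $t<q$ are linearly independent on polynomials of degree below $\nu^2$. Their generating functions $u^te^{m_ku+s_ku^2/2}$ are linearly independent entire functions. The Wronskian is therefore an exponential times a nonzero polynomial, whose degree is at most $\nu(\nu-1)$. A nontrivial combination vanishing to order $\nu^2$ at zero would make the Wronskian vanish to order at least $\nu^2-\nu+1$, which is impossible.

*Localization.* Let $h$ be a fixed polynomial of degree below $Q$, and let $|u_1|\le\dots\le|u_J|$ all tend to infinity. Set
$$f(x)=h(x)\prod_{j=1}^J(1-x/u_j)^{2^{j-1}Q}.$$
Then $f\to h$ coefficientwise. The $j$-th exponent is $Q$ plus the sum of the earlier exponents, so $f=O(1/|u_j|)$ on the complex unit disc around $u_j$. All derivatives of $f$ at $u_j$ therefore tend to zero.

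(a) Suppose no uniform $M$ exists, and take a sequence of counterexamples. Pass to a subsequence along which the variances converge and every difference of means converges or tends to $\pm\infty$. For each $(k,t)$, translate so that $m_k=0$. By independence, some $h$ of degree below $(Kq)^2$ meets the required conditions for the limiting Gaussians with finite means. Localize $h$ against the other means.

The resulting polynomials have bounded degree and bounded norm. Their matrix of values $\gamma_l(f^{(t')})$ tends to the identity. Inverting it gives exact solutions of bounded norm, a contradiction.

(b) Let $\omega$ be the largest parameter difference under the best relabeling. We first show that $\eta\to0$ forces $\omega\to0$. Pass to a subsequence as above, now including all $2K$ components and their weights. Translate so that $m_k=0$, and test with localized polynomials $h$ of degree below $(2K)^2$. By independence, the parts of the two mixtures with finite limiting means coincide.

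In particular, some component of the second mixture approaches component $k$ of the first. Different $k$ require different components, since the means are separated. This matches all $K$ components, and their weights agree in the limit. Hence $\omega\to0$.

Write $w_k$ for the weights and use primes for the second mixture. By Taylor's theorem, the two means of $f$ differ by
$$\sum_k\Big[(w_k'-w_k)\gamma_k(f)+w_k(m_k'-m_k)\gamma_k(f^{(1)})+\tfrac12w_k(s_k'-s_k)\gamma_k(f^{(2)})\Big]+O(\omega^2)|f| .$$
Testing with the polynomials from (a) with $q=3$ gives $\omega=O(\eta+\omega^2)$. For small $\eta$, it follows that $\omega=O(\eta)$. We take $r_*$ to be the largest degree used. ∎
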